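# When Encoder-Decoder GANs Provably Learn the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoder-decoder GANs such as BiGAN train an encoder together with the generator, in the hope of preventing mode collapse. Arora, Risteski and Zhang showed that this hope fails when the discriminator is smaller than the generator. For ordinary GANs, even polynomially larger discriminators fail, because generators can be pseudorandom.

We prove that an encoder and a larger discriminator together succeed. Let the generator and encoder be arbitrary Lipschitz maps, with a small BiGAN objective against certain explicit 1-Lipschitz discriminators built from copies of them. Then (a) for any data distribution with a bounded fourth moment, the generator is essentially at least as diverse as the data. Moreover, (b) if some encoder-decoder pair in the model class fits the data, then *every* pair with small objective has learnt the distribution in Wasserstein distance. The accuracy needed per latent coordinate does not depend on the dimension or the architecture. For constant-depth ReLU generators all parameters are polynomial.

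An encoder also helps computationally. We learn constant-depth, norm-bounded analytic generators with worst-case weights in quasi-polynomial time, provided they have an encoder of the same kind.

## 1 Introduction

The basic question about Generative Adversarial Networks is whether a generator that fools its discriminator has learnt the data distribution. With unlimited capacity it has (Goodfellow et al., 2014). With a discriminator of $p$ parameters it need not have, since memorizing $\tilde O(p/\epsilon^2)$ images is enough to win (Arora et al., 2017a). BiGAN (Donahue et al., 2017) and ALI (Dumoulin et al., 2017) added an encoder, which should force the generator to account for every image. Arora, Risteski and Zhang (2017b) showed that this objective too can be nearly optimal while the generator collapses and the codes are white noise.

In both counterexamples the generator is larger than the discriminator, which suggests enlarging the discriminator. For ordinary GANs this does not work. Under a cryptographic assumption, Chen, Li, Li and Meka (2022a) constructed constant-depth ReLU generators that are far from the target, yet fool all ReLU discriminators of polynomial size and Lipschitz constant. Their generators come without encoders. So the original question about encoder-decoder GANs remained open: once the discriminator is large enough to run the generator, does the encoder make the objective sound?

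The closest positive result is due to Bai, Ma and Risteski (2019). They treat smooth generators that can be inverted layer by layer, assume the data come from the same family, and let the discriminator compute (smoothed) log-densities. They leave efficient algorithms open. Liu et al. (2021) bound the error of general bidirectional GANs, but the number of samples and the network sizes are exponential in the dimension. Efficient algorithms are known under further structure, such as sparse layers observed at several resolutions (Allen-Zhu and Li, 2023) or randomly perturbed polynomial generators (Chen et al., 2023b). For general ReLU generators there is a superpolynomial statistical query lower bound (Chen et al., 2022b).

We show that the encoder does make the objective sound. We use no architecture, densities, smoothness or exact inverse. The approximate inversion that the objective itself enforces is enough, and the guarantee against collapse needs no model of the data. We also give a quasi-polynomial learning algorithm for a class that includes constant-depth, analytic, well-conditioned versions of the generators of Bai, Ma and Risteski.

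## 2 Preliminaries

Let $\mu$ be the image distribution on $\mathbb R^d$, and let $\nu=N(0,I_k)$ be the seed distribution. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $G(\nu)$ for the law of $G(z)$ with $z\sim\nu$. The Wasserstein distance $W_2$ is the least value of $\|X-X'\|$ over all couplings. A typical seed has length $\sqrt k$, so we measure errors in units of $\sqrt k$.

For $\Lambda\ge1$, a **$\Lambda$-pair** consists of a generator $G:\mathbb R^k\to\mathbb R^d$ and a deterministic encoder $E:\mathbb R^d\to\mathbb R^k$, both $\Lambda$-Lipschitz, with $|G(0)|,|E(0)|\le\Lambda\sqrt k$. We also assume $(\mathbb E_\mu|x|^4)^{1/4}\le\Lambda\sqrt k$. We use the Wasserstein form of the BiGAN objective, in which the measuring function is the identity:

$$\mathrm{Obj}(G,E)=\sup_{D\in\mathcal D}\Big|\mathbb E_{x\sim\mu}D(x,E(x))-\mathbb E_{z\sim\nu}D(G(z),z)\Big|.$$

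Support size is a fragile measure of diversity, since a little noise makes it infinite. We use instead the **entropy at resolution $t$**, which is the mutual information

$$I_t(X)=I(X;\,X+t\zeta),\qquad \zeta\text{ an independent standard Gaussian}.$$

For the uniform distribution on $m$ well-separated points it is about $\log m$. Thus $e^{I_t}$ is an effective number of modes.

The easy arguments fall short. A large discriminator can check that $G(E(x))\approx x$. But Lipschitz bounds then determine the number of modes only up to a factor $\Lambda^{O(k)}$, which leaves room for an exponential collapse. It would suffice to check that $E(\mu)$ is Gaussian, but efficient tests cannot tell Gaussian codes from pseudorandom ones. Nor can we compare densities. The two distributions may have disjoint supports, and an approximately invertible map may fold space at small scales, so its Jacobian need not describe its output.

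## 3 Guarantees for Encoder-Decoder GAN architectures

**Theorem 1 (Main).** *For every $\Lambda\ge1$ and $\epsilon\in(0,1)$ there is $\delta=\exp(-\mathrm{poly}(\Lambda/\epsilon))$, independent of $k$ and $d$, with the following property. Let $(G,E)$ be a $\Lambda$-pair, and let $\mathcal D$ contain its test discriminators, defined below. These are 1-Lipschitz and use one copy of $E$ and $O(d/\delta^2)$ copies of $G$. Suppose $\mathrm{Obj}(G,E)\le\delta\sqrt k$.*

*(a) (No mode collapse.) We have $\|x-G(E(x))\|\le\epsilon\sqrt k$ for $x\sim\mu$, and at some resolution $t\in[\delta,\epsilon]$,*

$$W_2(\mu,G(\nu))^2\le4\Lambda^2\big(I_t(G(\nu))-I_t(\mu)\big)+\epsilon^2k.\tag{1}$$

*In particular, $I_t(G(\nu))\ge I_t(\mu)-\epsilon^2k$.*

*(b) (Learning.) Suppose also that $\mathcal D$ contains the test discriminators of a $\Lambda$-pair $(G^*,E^*)$ with $W_2(\mu,G^*(\nu))\le\delta\sqrt k$ and $\|E^*(G^*(z))-z\|\le\delta\sqrt k$. Then*

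$$W_2(\mu,G(\nu))\le\epsilon\sqrt k.$$

*If the generators are ReLU networks with $\ell$ hidden layers of width at most $n$, one may instead take $\delta=1/\mathrm{poly}(\Lambda,1/\epsilon,(2n+1)^\ell)$.*

By (1), a successful generator can be far from the data only by having *more* entropy than the data. Part (b) does not require knowing $(G^*,E^*)$, since $\mathcal D$ can contain the tests of every pair in the model class. Its hypothesis on the objective is attainable. If the two errors of $(G^*,E^*)$ are at most $\delta\sqrt k/(\Lambda+2)$, that pair has objective at most $\delta\sqrt k$ against all 1-Lipschitz discriminators.

The last sentence of the theorem covers the parameter regime of Chen et al. (2022a): constant depth, polynomial size and polynomial Lipschitz constants. In that regime the tests can be replaced by ReLU networks of polynomial size and Lipschitz constant (Section A.2). Under a cryptographic assumption, neither encoder can be dropped from part (b) (Section A.3).

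*The precise discriminators:* Fix $\theta\le1/4$, an integer $i\ge1$, and three scales $S=\theta^i$, $s=\theta S$ and $t=\theta s$. Put

$$U_s(z,\xi)=\sqrt{1-s^2}\,z+s\xi,\qquad \Delta(z,\xi)=G(z)-G(U_s(z,\xi)).$$

Let $M=\lceil d/\delta^2\rceil$. Given *probes* $\xi,\xi',\xi_1,\dots,\xi_M\in\mathbb R^k$, set $u=U_S(z,\xi')$. The *curvature* and *volume* at $z$ are

$$K(z)=|\Delta(z,\xi)-\Delta(u,\xi)|,\qquad V(z)=t\sqrt{\log\det\Big(I+\frac1{Mt^2}\sum_{j=1}^M\Delta(u,\xi_j)\Delta(u,\xi_j)^\top\Big)}.$$

The *statistics* of $(G,E)$ are the following functions of $(x,z)$:

$$|z-E(x)|,\qquad|x-G(E(x))|,\qquad|E(x)|,\qquad K(E(x)),\qquad V(E(x)).$$

The *test discriminators* are $\min(T,R)^2/(8\Lambda^2R)$, where $T$ is a statistic. The scales, the probes and the clipping level $R>0$ are parameters of the discriminator.

Theorem 1 does not say how to find a good solution. Our second result finds one for smoother networks. An **$(n,\ell,B)$-analytic network**, with $n,B\ge2$, has at most $\ell$ layers $u\mapsto\sigma(Wu+b)$. All dimensions are at most $n$, $\|W\|_{\rm op}\le B$, and $\|b\|_\infty\le n$. Each neuron has its own real activation $\sigma$ with $|\sigma(0)|\le n$. This activation extends holomorphically to the strip $|\mathrm{Im}|<1/B$, where $|\sigma'|\le B$.

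With constant $B$, this allows the identity, tanh, softplus, GELU, the smoothed leaky ReLU $\alpha u+(1-\alpha)\log(1+e^u)$, and its inverse.

**Theorem 2 (Efficient learning).** *Fix $\ell$. Let $G,E$ be unknown $(n,\ell,B)$-analytic networks with $E\circ G=\mathrm{id}$, and let $\epsilon\le1/2$. There is an algorithm using $\exp((B\log(n/\epsilon))^{O_\ell(1)})$ samples from $G(\nu)$ and real arithmetic operations that, with probability at least $0.9$, outputs a sampler within $W_2$ distance $\epsilon$ of $G(\nu)$. The sampler obeys the same time bound.*

Here the error is absolute, the weights are worst-case, and the distribution may lie on a low-dimensional manifold. Examples include additive coupling flows, and smoothed leaky ReLU networks with well-conditioned square or tall weight matrices.

### 3.1 Proof Sketch, Theorem 1

The full proof is in the appendix. Its core is a maximum entropy principle: *a generator with an encoder has essentially the largest entropy among all distributions that pass its tests, and any near-maximizer is close to it.* Applied to the data, this gives (a). For (b) we apply it again with the roles reversed, and the two entropy differences cancel. Bai et al. (2019), following Zhang et al. (2018), use a similar cancellation for explicit densities.

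To prove the principle, write the data as $X\approx G(Z)$ with $Z=E(X)$. The code $Z$ may be far from Gaussian. We show that, up to small errors,

- entropy of $X$ $\le$ entropy of $Z$ $+$ a volume term;
- entropy of $G(z)$ $\ge$ entropy of $z$ $+$ the same volume term.

The first inequality holds for any $Z$ whose curvature statistic is small. The second uses the encoder, and needs $G$ to be nearly linear on small Gaussian perturbations. A Hermite expansion shows that every Lipschitz map has both properties at most scales, with no dependence on the dimension. This is a Gaussian version of quantitative differentiation in the spirit of Dorronsoro (1985).

The volume terms agree because the discriminator can compute them. Subtracting bounds the entropy deficit of $Z$, and Talagrand's inequality converts that deficit into Wasserstein distance.

There is a parallel in ergodic theory. Over free groups, factor maps can increase entropy (Ornstein and Weiss, 1987), much as pseudorandom generators appear to, while isomorphisms cannot (Bowen, 2010).

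### 3.2 Proof Sketch, Theorem 2

Add inverse-polynomial noise to the data. The encoder locates the posterior of the seed, so a Laplace expansion gives a formula for the score. We show that this formula is close to a polynomial of polylogarithmic degree, which denoising regression (Vincent, 2011) can find. We then run Langevin dynamics from one data point.

Laplace expansions for injective generators appear in Bai et al. (2019). Sampling at one noise level appears in Saremi and Hyvärinen (2019). Koehler and Vuong (2024) use data-based initialization to tolerate $L^2$ score errors.

## 4 Conclusions

With a discriminator that can run the generator many times, the encoder-decoder objective rules out mode collapse, and it certifies learning when the model class fits the data. Under standard assumptions, the ordinary GAN objective does neither.

Several limits remain. Our exponents are far from practical, and for general Lipschitz maps $\delta$ is exponentially small in a power of $\Lambda/\epsilon$. We do not treat the stochastic encoders of ALI. The codes determine the image but need not be interpretable. Finally, the algorithm of Theorem 2 is not adversarial training, and its output is not a network of the original form. Whether gradient methods reach a small objective remains open.

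## A Technical proofs

Throughout, $z\sim\nu$ and $\rho=\sqrt{1-s^2}$, and $C$ denotes absolute constants. Inside expectations and norms, the probes are independent standard Gaussians. Let $P_SG(z)=\mathbb E_\xi G(U_S(z,\xi))$. We say that $G$ has **roughness** $\beta\ge1$ if

$$\|G(z)-P_SG(z)\|^2\le\beta\Lambda^2kS^3\quad\text{for all }0<S\le1/2.$$

Lemma A.6 shows that ReLU networks have roughness $4(2n+1)^\ell$. So Theorem 1 follows from the next statement.

**Theorem 3 (Main, more detailed).** *Let $c>0$ be a small absolute constant. Make one of two choices:*

- *in general, $\theta=c\epsilon^2/\Lambda^4$, $N=\lceil\theta^{-6}\rceil$ and $\mathcal I=\{1,\dots,N\}$;*
- *if the generators have roughness $\beta$, $\theta=c\epsilon^2/(\beta\Lambda^4)$, $N=9$ and $\mathcal I=\{9\}$.*

*Then parts (a) and (b) of Theorem 1 hold with $\delta=\theta^{9N+21}$. Inequality (1) holds at $t=\theta^{i+2}$ for at least three quarters of the indices $i\in\mathcal I$.*

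**Corollary A.1 (Main, finite sample version).** *Consider a class of at most $2^p$ $\Lambda$-pairs, $p\ge1$, and $m\ge\delta^{-4}(p+\log(1/\alpha))$ samples from $\mu$. With probability at least $1-\alpha$, Theorem 1 holds for all pairs in the class with its hypothesis on the objective replaced by: the objective with the empirical distribution in place of $\mu$ is at most $\delta\sqrt k/2$.*

*Proof.* For each candidate pair, the proof below uses only $O(N)$ functions, namely test discriminators averaged over Gaussian probes. Each takes values in $[0,C\Lambda\delta^{-1/3}\sqrt k]$. By Hoeffding's inequality and a union bound, all their empirical means are within $\delta\sqrt k/2$ of the true means. ∎

### A.1 Proof of the main claim

We use four standard facts about random vectors with finite second moments.

- **(F1)** $I_t(X)=\frac12\int_0^{t^{-2}}\mathrm{mmse}(r)\,dr$, where $\mathrm{mmse}(r)=\|X-\mathbb E[X\mid\sqrt rX+\zeta]\|^2$ is nonincreasing (Guo et al., 2005). In particular, $I_{t\sqrt\lambda}\le I_t/\lambda$ for $\lambda\le1$.
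- **(F2)** Write $I_t(X\mid Y)=I(X;X+t\zeta\mid Y)$. Then $I_t(X\mid Y)\le\|X-f(Y)\|^2/(2t^2)$ for every $f$.
- **(F3)** $2I_t(X)\le\log\det(I+\mathbb E[XX^\top]/t^2)$, with equality for centered Gaussians.
- **(F4)** $W_2(\pi,\nu)^2\le2\,\mathrm{KL}(\pi\,\|\,\nu)$ (Talagrand, 1996).

Put $J(X\mid Y)=t\sqrt{2I_t(X\mid Y)}$. The first lemma is a dimension-free form of the Wasserstein continuity of smoothed entropy (cf. Polyanskiy and Wu, 2016).

**Lemma A.1 (Continuity).** $|J(X\mid Y)-J(X'\mid Y)|\le\|X-X'\|$.

*Proof.* Fix $\lambda\in(0,1)$. A noisy copy of $X'$ is obtained by adding $X+t\sqrt\lambda\,\zeta_1$ and $(X'-X)+t\sqrt{1-\lambda}\,\zeta_2$. Apply data processing and subadditivity of information over these two independent channels, then (F1) and (F2). This gives

$$J(X'\mid Y)^2\le\frac{J(X\mid Y)^2}{\lambda}+\frac{\|X'-X\|^2}{1-\lambda}.$$

The infimum over $\lambda$ is $(J(X\mid Y)+\|X'-X\|)^2$. The other direction is symmetric. ∎

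For the Gaussians $A\xi$ and $A'\xi$, the lemma says that $A\mapsto t\sqrt{\log\det(I+AA^\top/t^2)}$ is 1-Lipschitz. Hence $V$ is $2\Lambda$-Lipschitz for all probes. Clearly $K$ is $4\Lambda$-Lipschitz. So every statistic is $4\Lambda^2$-Lipschitz, and every test discriminator is 1-Lipschitz.

Let $\Sigma(u)=\mathbb E_\xi\Delta(u,\xi)\Delta(u,\xi)^\top$. Define $V_\infty$ like $V$, with $\Sigma(u)$ in place of the empirical average.

Let $h_j$ be the squared $L^2(\nu)$ norm of the degree-$j$ Hermite component of $G$. Then

$$\sum_jjh_j=\mathbb E|\nabla G(z)|^2\le\Lambda^2k.\tag{2}$$

For each index $i$ define

$$\kappa^2=\sum_jh_j\min(1,js^2)\min(1,jS^2),\qquad m(t)=\big\|G(z)-\mathbb E[G(z)\mid G(z)+t\zeta]\big\|^2.$$

Call $i$ **good for $G$** if $\kappa\le6\Lambda\theta^3s\sqrt k$ and $m(t)\le64kt^2/\theta$.

**Lemma A.2 (Most scales are good).** *At least three quarters of the indices in $\mathcal I$ are good.*

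*Proof.* Write $S_i,s_i,t_i,\kappa_i$ for the quantities at index $i$, and put $r_{ij}=j\theta^{2i}$. Then

$$\kappa_i^2/s_i^2=\sum_{j\ge1}jh_j\min(1,1/r_{i+1,j})\min(1,r_{ij}).$$

Fix $j$ and sum the product of minima over $i$. The terms with $r_{ij}\le1$ total at most $1/(1-\theta^2)$. So do those with $r_{i+1,j}\ge1$. At most one term remains, and it equals 1. By (2),

$$\sum_i\kappa_i^2/s_i^2\le4\Lambda^2k.\tag{3}$$

Next let $\tau=t/\Lambda$ and $w=U_\tau(z,\xi)$. Then $I(z;w)=k\log(1/\tau)$ and $\|z-\sqrt{1-\tau^2}\,w\|=\tau\sqrt k$. The chain rule and (F2) give $I_t(G(z))\le k\log(\Lambda/t)+k/2$. Since $\Lambda\le1/\theta$, this is at most $(i+4)k/\theta$ at $t=t_i$. By (F1), $I_{t_i}-I_{t_{i-1}}\ge m(t_i)/(4t_i^2)$. Therefore

$$\sum_{i=1}^Nm(t_i)/t_i^2\le4(N+4)k/\theta.\tag{4}$$

In the general case, Markov's inequality applied to (3) and (4) shows that each condition for goodness fails for at most $N/8$ indices.

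In the case of roughness $\beta$, (4) with $N=9$ gives the condition on $m(t_9)$. Also $1-(1-S^2)^{j/2}\ge\min(1,jS^2)/3$. So at $i=9$,

$$\kappa^2\le9\|G(z)-P_SG(z)\|^2\le9\beta\Lambda^2kS^3=9\beta\Lambda^2ks^2\theta^7\le9\Lambda^2ks^2\theta^6.\qquad∎$$

**Lemma A.3 (Linearization).** *Let $v=\|V_\infty(z)\|$. Then*

$$\|K(z)\|\le2\kappa,\qquad v\le\sqrt2\,\Lambda s\sqrt k,\qquad J(\Delta(z,\xi)\mid z)\ge v-3\kappa.$$

*Proof.* Standard Gaussians $a,b$ with correlation $r$ satisfy $\mathbb E\langle G(a),G(b)\rangle=\sum_jh_jr^j$. Put $\rho_S=\sqrt{1-S^2}$, $w=U_s(z,\xi)$, $u=U_S(z,\xi')$ and $w'=U_s(u,\xi)$. The correlations are:

- $\rho$ for $(z,w)$ and $(u,w')$;
- $\rho\rho_S$ for $(z,w')$ and $(u,w)$;
- $\rho_S$ for $(z,u)$, and $\rho^2\rho_S+s^2\ge\rho_S$ for $(w,w')$.

Expanding the square and using $1-\rho^j\le\min(1,js^2)$ gives

$$\|K(z)\|^2\le4\sum_jh_j(1-\rho^j)(1-\rho_S^j)\le4\kappa^2.$$

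Likewise $v^2\le\mathbb E\,\mathrm{tr}\,\Sigma(u)=2\sum_jh_j(1-\rho^j)\le2\Lambda^2ks^2$.

For fixed $z$, let $A(z)\xi$ be the degree-one Hermite component of $\xi\mapsto\Delta(z,\xi)$. Put $e=\|\Delta(z,\xi)-A(z)\xi\|$. By the Hermite addition formula, the weight $h_j$ is spread over the degrees in $\xi$ according to $\mathrm{Bin}(j,s^2)$. Hence

$$e^2=\sum_jh_j\Big((1-\rho^j)^2+\Pr[\mathrm{Bin}(j,s^2)\ge2]\Big)\le2\sum_jh_j\min(1,js^2)^2\le2\kappa^2.$$

By orthogonality, $\Sigma(z)-A(z)A(z)^\top$ is positive semidefinite, with expected trace $e^2$. Adding a positive semidefinite matrix $R$ to a matrix $\succeq I$ raises its log-determinant by at most $\mathrm{tr}\,R$. Since $u$ and $z$ have the same law, (F3) gives $v^2\le J(A(z)\xi\mid z)^2+e^2$. Lemma A.1 now gives $J(\Delta(z,\xi)\mid z)\ge v-2e\ge v-3\kappa$. ∎

**Lemma A.4 (Maximum entropy principle).** *Let $i$ be good for $G$, and let $\eta\le t^3$. Suppose that $\|E(G(z))-z\|\le\eta\sqrt k$, and that random vectors $X,Z$ satisfy*

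$$\begin{aligned}\|X-G(Z)\|&\le\eta\sqrt k,&\|Z\|&\le(1+\eta)\sqrt k,\\ \|K(Z)\|&\le\|K(z)\|+\eta\sqrt k,\quad&\|V_\infty(Z)\|&\le\|V_\infty(z)\|+\eta\sqrt k.\end{aligned}\tag{5}$$

*Then $W_2(X,G(\nu))^2\le4\Lambda^2\big(I_t(G(\nu))-I_t(X)\big)+C\Lambda^4\theta k$.*

*Proof.* Put $a=3\kappa+2\eta\sqrt k$. By goodness, $a\le C\Lambda\theta^3s\sqrt k$.

*Upper bound for the code $Z$.* Let $W=U_s(Z,\xi)$, $u=U_S(Z,\xi')$ and $Y=G(Z)+t\zeta$. By the chain rule,

$$I_t(G(Z))=I(Z;Y)\le I(Z;W)+I(Z;u\mid W)+I(Z;Y\mid W,u).$$

Predicting $Z$ by $W/\rho$ in (F2) bounds the middle term by $\rho_S^2s^2k/(2\rho^2S^2)\le\theta^2k/2$.

For the last term, subtract $G(W)$ from $Y$ and then drop $W$ from the conditioning. With $\mathsf h$ denoting differential entropy,

$$I(Z;Y\mid W,u)\le\mathsf h(\Delta(Z,\xi)+t\zeta\mid u)-\mathsf h(t\zeta)=I_t(\Delta(Z,\xi)\mid u).$$

The probe $\xi$ is independent of $u$, so (F3) gives $J(\Delta(u,\xi)\mid u)\le\|V_\infty(Z)\|$. By Lemma A.1, (5) and Lemma A.3,

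$$J(\Delta(Z,\xi)\mid u)\le\|V_\infty(Z)\|+\|K(Z)\|\le v+a.$$

Thus

$$I_t(G(Z))\le I(Z;W)+\frac{(v+a)^2}{2t^2}+\theta^2k.\tag{6}$$

*Lower bound for the Gaussian seed.* Let $w=U_s(z,\xi)$ and $y=G(z)+t\zeta$. Expanding $I(z;w,y)$ in two ways gives

$$I_t(G(z))=k\log(1/s)+I(z;y\mid w)-I(z;w\mid y).$$

We can write $z=U_s(w,\tilde\xi)$ with $w,\tilde\xi$ independent standard Gaussians. So $I(z;y\mid w)=I_t(\Delta(w,\tilde\xi)\mid w)$, which is at least $(v-a)_+^2/(2t^2)$ by Lemma A.3.

The encoder controls the last term. The estimate $\hat z=E(\mathbb E[G(z)\mid y])$ satisfies $\|z-\hat z\|\le\eta\sqrt k+\Lambda\sqrt{m(t)}$. By (F2) and goodness, $I(z;w\mid y)\le\|z-\hat z\|^2/(2s^2)\le C\Lambda^2\theta k$. Thus

$$I_t(G(z))\ge k\log(1/s)+\frac{(v-a)_+^2}{2t^2}-C\Lambda^2\theta k.\tag{7}$$

*Comparison.* The volume terms in (6) and (7) differ by at most $2a(v+a)/t^2\le C\Lambda^2\theta k$. Moreover,

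$$\mathrm{KL}(W\|\nu)=\mathbb E\,\mathrm{KL}\big(N(\rho Z,s^2I)\,\|\,\nu\big)-I(Z;W)=k\log\frac1s+\frac{\rho^2}2\big(\|Z\|^2-k\big)-I(Z;W).$$

Substituting (5), (6) and (7) gives $\mathrm{KL}(W\|\nu)\le I_t(G(z))-I_t(G(Z))+C\Lambda^2\theta k$.

By (F2), $J(G(Z))\le2\Lambda\sqrt k$. Lemma A.1 then gives $I_t(X)\le I_t(G(Z))+3\Lambda\eta k/t^2$. Since $\eta\le t^3$,

$$\mathrm{KL}(W\|\nu)\le I_t(G(\nu))-I_t(X)+C\Lambda^2\theta k.$$

Finally $\|Z-W\|\le3s\sqrt k$, so by (F4),

$$W_2(X,G(\nu))\le4\Lambda s\sqrt k+\Lambda\sqrt{2\,\mathrm{KL}(W\|\nu)}.$$

Squaring finishes the proof. ∎

**Lemma A.5 (Reading the objective).** *Suppose $\mathrm{Obj}(G,E)\le\delta\sqrt k$. Let $T$ be a statistic of any $\Lambda$-pair whose tests lie in $\mathcal D$. Then, with $x\sim\mu$,*

$$\big|\,\|T(x,E(x))\|-\|T(G(z),z)\|\,\big|\le C\Lambda^3\delta^{1/3}\sqrt k.$$

*Also, if $Z$ has $L^4$ norm at most $4\Lambda^2\sqrt k$, then $\big|\|V(Z)\|-\|V_\infty(Z)\|\big|\le C\Lambda^3\delta^{1/2}\sqrt k$.*

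*Proof.* Under both joint laws, the image has $L^4$ norm at most $3\Lambda\sqrt k$. Its encodings have $L^4$ norm at most $4\Lambda^2\sqrt k$. We have $|\Delta(u,\xi)|\le\Lambda(|u|+|\xi|)$ and $V^2\le\frac1M\sum_j|\Delta(u,\xi_j)|^2$. So every statistic has $L^4$ norm at most $b=C\Lambda^3\sqrt k$.

Average the bound on the objective over the probes, and use $0\le T^2-\min(T,R)^2\le T^4/R^2$. The two values of $\mathbb ET^2$ then differ by at most $8\Lambda^2R\delta\sqrt k+b^4/R^2$. Take $R=b\delta^{-1/3}$ and use $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$.

For the second claim, $\Sigma\mapsto t^2\log\det(I+\Sigma/t^2)$ is $\sqrt d$-Lipschitz on positive semidefinite matrices. The empirical second moment matrix has mean squared error at most $\mathbb E|\Delta(u,\xi)|^4/M\le b^4/M$. Hence $|\mathbb EV^2-\mathbb EV_\infty^2|\le b^2\sqrt{d/M}\le b^2\delta$. ∎

*Proof of Theorem 3.* Let $\eta_0=C\Lambda^3\delta^{1/3}$. The statistic $|z-E(x)|$ vanishes on real pairs. So Lemma A.5 gives, with $X\sim\mu$,

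$$\|E(G(z))-z\|\le\eta_0\sqrt k,\qquad\|T(X)\|\le\|T(G(z))\|+\eta_0\sqrt k\tag{8}$$

for the other four statistics $T$, which depend only on the image.

Put $Z=E(X)$. Inside $T(G(z))$ we may replace $E(G(z))$ by $z$, at a cost of at most $4\Lambda\eta_0\sqrt k$. We may also replace $V$ by $V_\infty$, by Lemma A.5. This proves (5) for all $i\in\mathcal I$, with

$$\eta=C\Lambda^4\delta^{1/3}=C\Lambda^4\theta^{3N+7}\le t^3.$$

The first inequality of (5) is the reconstruction bound. Lemmas A.2 and A.4 give (1). This proves (a).

For (b), couple $\mu$ with $G^*(\nu)$ within distance $\delta\sqrt k$. After enlarging $C$, (5) also holds with $X\sim G^*(\nu)$ and the same $Z$. So at every index good for $G$,

$$W_2(G^*(\nu),G(\nu))^2\le4\Lambda^2\big(I_t(G(\nu))-I_t(G^*(\nu))\big)+C\Lambda^4\theta k.\tag{9}$$

Now let $T^*$ be one of the four image statistics of $(G^*,E^*)$. By Lemma A.5 and the Lipschitz bound on $T^*$,

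$$\|T^*(G(z))\|\le\|T^*(G^*(z))\|+(\eta_0+4\Lambda^2\delta)\sqrt k.$$

Together with the hypothesis on $E^*\circ G^*$, this is (8) for the pair $(G^*,E^*)$ and $X\sim G(\nu)$. So at every index good for $G^*$, (9) holds with $G$ and $G^*$ exchanged.

By Lemma A.2, some index is good for both generators. Adding the two inequalities there gives $W_2(G^*(\nu),G(\nu))^2\le C\Lambda^4\theta k$. For small $c$, the triangle inequality gives $W_2(\mu,G(\nu))\le\epsilon\sqrt k$. ∎

### A.2 Representability results

**Lemma A.6.** *A $\Lambda$-Lipschitz ReLU network with $\ell$ hidden layers of width at most $n$ has roughness $4(2n+1)^\ell$. A twice continuously differentiable $\Lambda$-Lipschitz map with $\mathbb E|\nabla^2G(z)|^2\le\beta'\Lambda^2k$ has roughness $1+\beta'$.*

*Proof.* The second claim follows from $\|G(z)-P_SG(z)\|^2\le S^4\sum_jj^2h_j$ and $\sum_jj(j-1)h_j=\mathbb E|\nabla^2G(z)|^2$.

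For the first, let $g(\phi)=G(z\cos\phi+z'\sin\phi)$ with $z,z'$ independent seeds. On an arc where the earlier layers have a fixed activation pattern, each pre-activation has the form $a+b\cos\phi+c\sin\phi$. It vanishes identically or at most twice. So $g$ is locally of this form except at $P\le(2n+1)^\ell$ breakpoints.

Take $\phi=\arcsin S$ and $\Gamma=g(\phi)-2g(0)+g(-\phi)$. Almost surely $G$ is affine near $z$. So if $[-\phi,\phi]$ contains no breakpoint, then $\Gamma=2(\cos\phi-1)\nabla G(z)z$ and $|\Gamma|\le\Lambda\phi^2|z|$.

In all cases $|\Gamma|\le2\Lambda\phi r$, where $r^2=|z|^2+|z'|^2$. By rotation invariance, given $r$ the arc contains a breakpoint with probability at most $(2n+1)^\ell\phi/\pi$. Hence $\|\Gamma\|^2\le4(2n+1)^\ell\Lambda^2k\phi^3$. Finally, $\mathbb E[\Gamma\mid z]=2(P_SG-G)(z)$ and $\phi^3\le4S^3$. ∎

**Lemma A.7.** *Let $D:\mathbb R^r\to[0,R]$ be 1-Lipschitz and computable to inverse-polynomial accuracy by polynomial-size circuits, with $R$ polynomial. On any box of polynomial side, $D$ is uniformly approximated to inverse-polynomial accuracy by a $[0,R]$-valued ReLU network of polynomial size and Lipschitz constant.*

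*Proof.* Clip the input to the box. Take $r+1$ copies of a grid of mesh $h$, shifted diagonally by multiples of $4\alpha=h/(r+1)$. Let $d_j(x)$ be the distance from $x$ to the walls of grid $j$. When $d_j(x)\ge\alpha$, ramp functions identify the cell of $x$ exactly. A ReLU simulation of a Boolean circuit then computes an approximation $v_j(x)$ of $D$ at the center of that cell. Clip $v_j$ to $[0,R]$ and output

$$\max_j\ \min\big(v_j(x),\ (R/\alpha)(d_j(x)-\alpha)_+\big).$$

Each term is $(R/\alpha)$-Lipschitz, and vanishes wherever $v_j$ is unreliable. Each coordinate of $x$ is closer than $2\alpha$ to the walls of at most one grid, so some $j$ has $d_j(x)\ge2\alpha$. The error is therefore at most $h\sqrt r$ plus the error of the circuit. ∎

Both joint laws have polynomially bounded fourth moments, so a polynomial box misses only an inverse-polynomial mass. Thus, when $G,E$ have polynomial size and $1/\delta$ is polynomial, these ReLU networks can replace the tests.

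### A.3 Both encoders are needed

We adapt the idea of Chen et al. (2022a) to constant $\Lambda$. Assume that for every constant stretch there is a pseudorandom generator $P:\{\pm1\}^m\to\{\pm1\}^d$, secure against polynomial-size circuits, in which each output reads $r=O(1)$ inputs and each input feeds $O(1)$ outputs.

**Proposition A.8.** *Under this assumption there is an efficiently computable $O(1)$-Lipschitz map $G_0:\mathbb R^{m+d}\to\mathbb R^d$ whose output on Gaussian seeds is computationally indistinguishable from $N(0,I_d)$, but at $W_1$ distance $\Omega(\sqrt d)$ from it.*

*Proof.* Fix a nonzero, smooth, odd, 1-Lipschitz function $f$ supported in $[-1,1]$, so that $|f|\le1/2$. For $|a|\le1$, let $T_a$ be the increasing map sending $N(0,1)$ to the law with relative density $1+af$. It is smooth in $(a,g)$ and is the identity for $|g|\ge1$, so it is jointly Lipschitz. Define

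$$G_0(z,g)_j=T_{a_j}(g_j),\qquad a_j=P_j(\mathrm{sign}\,z)\cdot\min_{i\text{ read by }j}\min(1,10r|z_i|).$$

This map is $O(1)$-Lipschitz. The signs of $z$ are independent of its magnitudes. If the bits $P_j$ are replaced by uniform bits, the output becomes exactly $N(0,I_d)$. This proves indistinguishability.

The function $\max_b d^{-1/2}\sum_jP_j(b)f(x_j)$ is 1-Lipschitz. Its Gaussian mean is at most $\sqrt m$. Since $\mathbb E|a_j|\ge0.9$, its mean under $G_0$ is at least $0.9\sqrt d\,\mathbb Ef(g_1)^2$. Take $d/m$ to be a large constant. ∎

With Gaussian data, $G_0$ wins the ordinary GAN game without learning. With data drawn from $G_0$, the pair $(\mathrm{id},\mathrm{id})$ wins the BiGAN game without learning. In the second case the generator has too much entropy, as (1) predicts.

### A.4 Proof of Theorem 2

Implied constants now depend on $\ell$. We may assume $n\ge B$. Put $\Lambda=B^{2\ell}$, $L=B\log(n/\epsilon)$ and $t=(\epsilon/n)^{C_1}$, where $C_1$ is chosen last.

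Both networks are $\Lambda$-Lipschitz. By Cauchy's estimates, their first three derivatives are bounded by $n^{O(1)}$. Since $E\circ G=\mathrm{id}$, the singular values of $\nabla G$ lie in $[1/\Lambda,\Lambda]$.

Let $\mu_t$ be the law of $y=G(z)+t\zeta$. Its score, the gradient of its log-density, is $F(y)=-\mathbb E[\zeta\mid y]/t$. Define

$$z_0=E(y),\qquad A=\nabla G(z_0),\qquad H=\nabla^2G(z_0),\qquad Q=(A^\top A)^{-1}.$$

**Lemma A.9 (A formula for the score).** *There is a polynomial map $F_0$ in the entries of $y,z_0,G(z_0),A,H,Q$, of constant degree and with coefficient sum $(n/t)^{O(1)}$, such that $\|F-F_0\|\le t\,n^{O(1)}$. The exponents do not depend on $C_1$.*

*Proof.* Write $O(t^a)$ for a random tensor whose $L^q$ norm is at most $t^an^{O_q(1)}$ for every fixed $q$, uniformly in $t$. This notation respects products and conditional expectations.

Put $u=(z-z_0)/t$ and $r=(y-G(z_0))/t$. The encoder gives $|u|\le\Lambda|\zeta|$, so $u$, $r$ and $z_0$ are $O(1)$. By Taylor's theorem,

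$$\zeta=r-Au-\tfrac t2H[u,u]+O(t^2),\qquad\nabla G(z)=A+tH[u,\cdot]+O(t^2).\tag{10}$$

Given $y$, the vector $u$ has density proportional to $e^{-\psi(u)}$, where $\nabla\psi=tz-\nabla G(z)^\top\zeta$. Let $u_0=QA^\top r$ and

$$p(u)=z_0+\tfrac12A^\top H[u,u]-H[u,\cdot]^\top(r-Au).$$

Substituting (10) gives

$$Q\nabla\psi=u-u_0+tQ\,p(u)+O(t^2).\tag{11}$$

The conditional density has Gaussian tails, so integration by parts gives $\mathbb E[\nabla\psi\mid y]=0$ and $\mathbb E[\nabla\psi\,u^\top\mid y]=I$. With (11), these imply

$$\mathbb E[u\mid y]=u_0+O(t),\qquad\mathbb E[uu^\top\mid y]=u_0u_0^\top+Q+O(t).$$

Let $\bar p$ and $\bar H$ be the means of $p(u)$ and $H[u,u]$ under $N(u_0,Q)$. Both functions are quadratic in $u$, so their conditional means are $\bar p+O(t)$ and $\bar H+O(t)$. Using (11) again gives $\mathbb E[u\mid y]=u_0-tQ\bar p+O(t^2)$. Then (10) gives

$$F=-(r-Au_0)/t-AQ\bar p+\tfrac12\bar H+O(t).$$

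Take $F_0$ to be the explicit part. ∎

The *size* of a polynomial is its degree plus $\log(1+\text{sum of its absolute coefficients})$. Call a function of $y$ **tame** if, for all $q\ge2$ and $h\ge1$, it is within $e^{-h}$ in $L^q(\mu_t)$ of a polynomial of size $(qhL)^{O(1)}$.

**Lemma A.10 (Polynomial approximation).** *The coordinates of $F_0$ are tame.*

*Proof.* We prove two closure properties, and apply them in a bounded number of rounds.

(i) *If, for all $q,h$, a function is within $e^{-h}$ in $L^q$ of a polynomial of size $(qhL)^{O(1)}$ in tame functions, then it is tame.*

The coordinates of $y$ are subgaussian with parameters $n^{O(1)}$. So a tame function has $L^q$ norm at most $\exp((qL)^{O(1)})$. In a polynomial of size $D$ in tame functions, replace each function by a polynomial within $e^{-h'}$ in $L^{qD}$. Telescope each monomial and apply Hölder's inequality. The total $L^q$ error is at most $\exp((qDL)^{O(1)}-h')$. Taking $h'=h+(qDL)^{O(1)}$ gives a polynomial in $y$ of size $(qhDL)^{O(1)}$.

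(ii) *If $f$ is a tame pre-activation of $G\circ E$ at $y$, and $g\in\{\sigma,\sigma',\sigma''\}$, then $g(f)$ is tame.*

The variable $f$ is a $\Lambda'$-Lipschitz function of $(z,\zeta)$ with $\Lambda'=B^{O(1)}$. Its mean $c$ satisfies $|c|\le n^{O(1)}$. For $R\ge1$, the function $v\mapsto g(c+Rv)$ is holomorphic and bounded by $(nR)^{O(1)}$ in the Bernstein ellipse of parameter $1+1/(4BR)$.

Its Chebyshev truncation of degree $D=O(BR(h+\log nR))$ therefore has error at most $e^{-h}$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). As a polynomial in $f$, this truncation has size $O(D\log nR)$. For $|v|\ge1$ it is bounded by $(nR)^{O(1)}(2|v|)^D\le(nR)^{O(1)}e^{D|v|}$.

By Cauchy–Schwarz and Gaussian concentration, the $L^q$ error on the event $|f-c|>R$ is at most

$$(nR)^{O(1)}\exp\Big(q\Lambda'^2(D/R)^2-\frac{R^2}{4q\Lambda'^2}\Big).$$

Since $D/R=O(B(h+\log nR))$, a choice $R=(qhL)^{O(1)}$ makes this at most $e^{-h}$. Now apply (i).

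Induction over the $2\ell$ layers shows that $z_0$, $G(z_0)$, and all values of $\sigma'$ and $\sigma''$ are tame. The chain rule and (i) give the same for $A$ and $H$. Truncating $Q=\Lambda^{-2}\sum_{j\ge0}(I-A^\top A/\Lambda^2)^j$ after $D$ terms costs at most $\Lambda^2e^{-D/\Lambda^4}$, and gives entries of size $O(D\log n)$. So $Q$ is tame, and then so is $F_0$. ∎

*Proof of Theorem 2.* By Lemmas A.9 and A.10, some polynomial map with coordinates of size $D=L^{O(1)}$ is within $tn^{O(1)}$ of $F$ in $L^2(\mu_t)$.

*Regression.* Add fresh noise $t\zeta$ to each sample. Minimize, to accuracy $t^2$, the empirical mean of

$$|P(y)|^2+2\langle P(y),\zeta\rangle/t$$

over maps $P$ whose coordinates have degree at most $D$ and absolute coefficient sum at most $e^D$. This is a convex quadratic program in $\exp(L^{O(1)})$ variables.

Its population objective is $\|P-F\|^2-\|F\|^2$. That objective is determined by $\exp(L^{O(1)})$ moments, each estimated with variance at most $\exp(L^{O(1)})$ per sample. By Chebyshev's inequality, $\exp(L^{O(1)})$ samples make the empirical objective uniformly accurate to $t^2$, with probability $0.99$. The solution $\hat F$ then satisfies $\|\hat F-F\|\le tn^{O(1)}$.

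*Sampling.* Store one further sample $x_0$. The sampler draws $\hat Y_0\sim N(x_0,t^2I)$ and iterates

$$\hat Y\leftarrow\hat Y+\tau\hat F(\hat Y)+\sqrt{2\tau}\,\zeta,$$

with fresh noise and step $\tau=t^6$. It stops at time $T=\Lambda^2\log(\Lambda^2n/t^4)$, rounded up to a multiple of $\tau$.

Compare it with the diffusion $dY=F(Y)\,d\lambda+\sqrt2\,dB_\lambda$ from the same initial law. We use standard facts about reversible diffusions from Bakry et al. (2014).

The measure $\mu_t$ is a $\sqrt{\Lambda^2+t^2}$-Lipschitz image of a Gaussian. By the log-Sobolev inequality, relative entropy to $\mu_t$ therefore decays at least as fast as $e^{-\lambda/\Lambda^2}$. Its initial value, averaged over $x_0$, is $I_t(G(\nu))\le\Lambda^2n/t^2$. Hence

$$\mathbb E_{x_0}\mathrm{KL}\big(\mathrm{law}(Y_T\mid x_0)\,\|\,\mu_t\big)\le t^2.$$

Averaged over $x_0$, the diffusion is stationary. So $\|F(Y_\lambda)-F(Y_0)\|^2\le2\lambda\,\mathbb E|\nabla F|^2\le\lambda n^{O(1)}/t^4$, because $\nabla F=(\mathrm{Cov}(\zeta\mid y)-I)/t^2$.

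Girsanov's inequality bounds the relative entropy of two path laws by a quarter of the expected integrated squared difference of their drifts, under the first law. Localization removes the need for Novikov's condition, as in Chen et al. (2023a). Thus

$$\mathbb E_{x_0}\mathrm{KL}\big(\mathrm{law}(Y_T\mid x_0)\,\|\,\mathrm{law}(\hat Y_T\mid x_0)\big)\le\frac14\int_0^T\big\|F(Y_\lambda)-\hat F(Y_{\tau\lfloor\lambda/\tau\rfloor})\big\|^2d\lambda\le Tt^2n^{O(1)}.$$

By the inequalities of Pinsker and Markov, with probability $0.99$ over $x_0$ the law of $\hat Y_T$ is within total variation $\alpha=\sqrt t\,n^{O(1)}$ of $\mu_t$.

Finally, the sampler projects its output onto the ball of radius $R_0=n^{O(1)}/\epsilon$. The fourth moment of $\mu_t$ is $n^{O(1)}$, so $R_0$ can be chosen so that this projection moves $\mu_t$ by at most $\epsilon/2$ in $W_2$. The total $W_2$ error is at most

$$2R_0\sqrt\alpha+\epsilon/2+t\sqrt n.$$

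The powers of $n$ in $R_0$ and $\alpha$ do not depend on $C_1$. Choosing $C_1$ large makes the error at most $\epsilon$. ∎
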